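# A SHORT PROOF OF STATIONARITY FOR HISTORY-GUIDED DIRECTIONAL AGGREGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convergence guarantee for Byzantine-robust learning with server Adam has to account for malicious directions, inexact local gradients, stale momentum and coordinate scaling. The stationarity theorem for History-Guided Directional Aggregation (HGDA) covers all four. Its original proof uses a projection of the benign aggregate, an intermediate progress inequality and a case distinction on the smallest gradient norm. We give a direct proof that needs none of these steps. At each update, we bound one affine function on the individual directions stored in Adam's momentum and average the bounds. Under the original assumptions, this gives a stronger conclusion. It controls a weighted mean of the gradient norms instead of their minimum, and it lowers the error term from $2(1+\kappa)\sigma/\kappa$ to $2\sigma/\kappa$, where $\sigma$ bounds the local-training error and $\kappa$ is the descent margin. An example with three clients shows that the constant 2 cannot be reduced.

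## 1 INTRODUCTION

A federated server cannot tell from an upload alone whether it came from honest training. Normalizing the uploads limits what any one of them can do, and a small trusted dataset helps decide how much weight each should receive (Cao et al., 2021; Zuo et al., 2025). HGDA (Anonymous, 2027) combines these ideas with client histories and passes the resulting average of unit vectors to Adam (Kingma & Ba, 2015). Its main theoretical result, Proposition 5 of that paper, shows that some iterate is nearly stationary for the benign objective when the adversarial weight is small enough.

The difficulty is that Adam's momentum mixes directions computed at different models. The original analysis first describes each round's aggregate relative to that round's normalized gradient. The resulting errors have past gradient norms in their denominators, and a further argument is needed to remove them.

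We compare every stored direction with the *current* gradient. An old benign direction is then just the normalization of an inexact current gradient, so local error and staleness are handled by the same inequality. Past gradient norms never appear.

This paper makes three contributions.

- We prove the HGDA stationarity theorem from two pointwise inequalities, one average and a telescoping sum. The proof is self-contained apart from the standard quadratic upper bound for smooth functions.
- The same argument bounds a weighted mean of the gradient norms and reduces the error term by $2\sigma$, leaving the optimization term unchanged.
- We construct HGDA runs showing that the numerical constant in the new error term is optimal.

## 2 RELATED WORK

**The HGDA analysis.** The algorithm, the theorem and the quantities in its statement are due to Anonymous (2027), whose proof is the only earlier one we know. Our Lemma 1 and the two calculations in Appendix A condense arguments from that paper. The proof of Proposition 1 replaces its Lemma 2, its Proposition 4 and the proof of its Proposition 5.

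**Normalized gradients and momentum.** Cutkosky & Mehta (2020) bound the progress of a normalized step in terms of the gradient norm and the estimation error. A version with coefficient 2 on the error is now standard and appears, for example, in Bolatov et al. (2026). The underlying norm inequality goes back to Massera & Schäffer (1958) and is also Equation (16) of Anonymous (2027). Unrolling momentum and controlling old gradients by smoothness is likewise standard (Cutkosky & Mehta, 2020; Défossez et al., 2022).

**Normalization under corruption.** Turan et al. (2020) average a descent bound for clean directions with a Cauchy–Schwarz bound for corrupted ones. They obtain the margin $(1-p)\cos\phi-p$, where $p$ is the corruption probability and $\phi$ bounds the angle between the negative gradient and the direction to a minimizer. HGDA's margin has the same form. Fed-NGA bounds a weighted mean of gradient norms for averages of normalized client gradients, with fixed weights and without momentum or coordinate scaling (Zuo et al., 2025).

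Our argument applies this kind of averaging to all directions in Adam's momentum at once, after moving the coordinate scaling onto the gradient.

## 3 SETTING

We recall the parts of HGDA that enter the theorem. Every statement concerns a single realized run, and norms are Euclidean.

### 3.1 Objective and client updates

The objective $F:\mathbb R^d\to\mathbb R$ is a fixed convex combination of the benign clients' losses $F_i$. It satisfies $F\ge F_{\inf}$ and has an $L$-Lipschitz gradient. We number by $k=1,\dots,T$ the rounds in which the server applies an update. The other rounds change neither the parameters nor the optimizer state. Update $k$ starts from $x_{k-1}$, and $g_k=\nabla F(x_{k-1})$.

A benign participant runs local SGD from $x_{k-1}$ with step sizes summing to $\Gamma_i^k>0$ and uploads its increment $\Delta_i^k$. Its effective gradient is $h_i^k=-\Delta_i^k/\Gamma_i^k$. Byzantine uploads are arbitrary. The direction of a nonzero upload $\Delta$ is $\Delta/\|\Delta\|$.

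### 3.2 Scores and direction weights

In each round $\tau$, the server obtains two reference directions by training on trusted data. It records the cosine $c_{i,e}^\tau\in[-1,1]$ between participant $i$'s upload and reference $e\in\{1,2\}$, recording zero for a zero upload. Suppose client $i$ has $n_i$ observations in the latest $W$ communication rounds, including the current one. With sums over these observations and $\lambda>0$, its score is

$$
s_i=\left[\min_{e\in\{1,2\}}\frac{\sum_\tau c_{i,e}^\tau}{\sqrt{\sum_\tau|c_{i,e}^\tau|+2\lambda}}\right]_+ ,\qquad [t]_+=\max(t,0). \tag{1}
$$

A participant is *eligible* if its upload is nonzero and its score is positive. The server applies an update whenever someone is eligible.

At update $k$, eligible clients with the same direction form a group $G$, and $v_G^k$ denotes that direction. The weights $\pi_G^k$ are proportional to $\max_{i\in G}s_i$ and sum to one. The aggregate is $U_k=\sum_G\pi_G^kv_G^k$.

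Call a group *benign* if it has a benign member and *adversarial* otherwise. Let $\rho_k$ be the total weight of the adversarial groups. In each benign group, fix a benign member and write $h_G^k$ for its effective gradient, so that

$$
h_G^k+\|h_G^k\|\,v_G^k=0. \tag{2}
$$

The local-training error is

$$
\sigma_k=\frac1{1-\rho_k}\sum_{G\text{ benign}}\pi_G^k\,\|h_G^k-g_k\|,\qquad\text{with }\sigma_k=0\text{ if }\rho_k=1. \tag{3}
$$

### 3.3 Server optimization

For $\beta_1,\beta_2\in(0,1)$, $\varepsilon>0$ and learning rates $\eta_k>0$, bias-corrected Adam takes the step

$$
x_k=x_{k-1}+\eta_kD_k\widehat{\mathbf m}_k,\qquad
\widehat{\mathbf m}_k=\sum_{j=1}^k\omega_{k,j}U_j,\qquad
\omega_{k,j}=\frac{(1-\beta_1)\beta_1^{k-j}}{1-\beta_1^k}. \tag{4}
$$

Here $D_k=\operatorname{diag}\big((\sqrt{\widehat{\mathbf v}_k}+\varepsilon)^{-1}\big)$, and $\widehat{\mathbf v}_k$ is the corresponding $\beta_2$-average of the coordinatewise squares of $U_1,\dots,U_k$. Note that $\sum_j\omega_{k,j}=1$. Define

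$$
R_k=\|D_k\widehat{\mathbf m}_k\|,\qquad
\nu_k=\frac{\|D_kg_k\|}{\|g_k\|},\qquad
\gamma_k=\frac{\langle g_k,D_kg_k\rangle}{\|g_k\|\,\|D_kg_k\|}. \tag{5}
$$

When $g_k=0$, the convention is $\gamma_k=1$ and $\nu_k=\min_r(D_k)_{rr}$. The theorem is stated in terms of

$$
S_T=\sum_{k=1}^T\eta_k\nu_k,\qquad
\mathcal V_T=\sum_{k=1}^T\eta_k^2R_k^2,\qquad
\mathcal M_T=\sum_{k=1}^T\eta_k\nu_kA_k,\qquad
A_k=\sum_{j=1}^k\omega_{k,j}\sum_{\ell=j}^{k-1}\eta_\ell R_\ell . \tag{6}
$$

## 4 CONVERGENCE ANALYSIS

We first bound the adversarial weight, then prove stationarity and examine the constant.

### 4.1 From window evidence to adversarial weight

For an eligible client at update $k$, let $M_i=\min_e\sum_\tau c_{i,e}^\tau$, which is positive by Equation (1). Set

$$
\overline a_k=\sum_{G\text{ adversarial}}\ \max_{i\in G}\frac{M_i}{\sqrt{M_i+2\lambda}},\qquad
\underline b_k=\sum_{G\text{ benign}}\ \max_{\text{benign }i\in G}\frac{M_i}{\sqrt{n_i+2\lambda}},\qquad
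\overline\rho_k=\frac{\overline a_k}{\overline a_k+\underline b_k}. \tag{7}
$$

At least one group exists, so $\overline\rho_k\in[0,1]$ is well defined.

**Lemma 1** (Adversarial weight; Anonymous, 2027)**.** *Every update satisfies $\rho_k\le\overline\rho_k$.*

*Proof.* For an eligible client, the smaller numerator in Equation (1) is $M_i$, and $M_i\le\sum_\tau|c_{i,e}^\tau|\le n_i$ for both references. Hence $M_i/\sqrt{n_i+2\lambda}\le s_i\le M_i/\sqrt{M_i+2\lambda}$. The sums $a$ and $b$ of the maximum scores over adversarial and benign groups therefore satisfy $a\le\overline a_k$ and $b\ge\underline b_k$. Thus $a\underline b_k\le\overline a_kb$, which is equivalent to $\rho_k=a/(a+b)\le\overline\rho_k$. □

### 4.2 Stationarity from one affine function

Let $\gamma_*>0$ be any lower bound on $\gamma_1,\dots,\gamma_T$, and put

$$
r_*=\max_{1\le k\le T}\sum_{j=1}^k\omega_{k,j}\overline\rho_j\in[0,1],\qquad
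\kappa=\gamma_*(1-r_*)-r_*. \tag{8}
$$

**Proposition 1** (Stationarity of HGDA)**.** *If $\kappa>0$ and $\sigma_k\le\sigma$ for $k=1,\dots,T$, then*

$$
\min_{1\le k\le T}\|g_k\|\ \le\ \frac1{S_T}\sum_{k=1}^T\eta_k\nu_k\|g_k\|\ \le\
\frac{F(x_0)-F_{\inf}+2L\mathcal M_T+(L/2)\mathcal V_T}{\kappa S_T}+\frac{2\sigma}{\kappa}. \tag{9}
$$

*Proof.* Fix $k$ and choose a unit vector $q$ with $D_kg_k=\nu_k\|g_k\|q$. Any unit vector will do if $g_k=0$. Then $\langle q,g_k\rangle=\gamma_k\|g_k\|$. Consider the affine function

$$
\psi(v)=\big\langle q,\ g_k+\|g_k\|v\big\rangle=\gamma_k\|g_k\|+\frac{\langle g_k,D_kv\rangle}{\nu_k},
$$

where the second expression uses the symmetry of $D_k$. Every unit vector $v$, and in particular every adversarial direction, satisfies

$$
\psi(v)\le(1+\gamma_k)\|g_k\|. \tag{10}
$$

Now let $v=v_G^j$ and $h=h_G^j$ belong to a benign group at an update $j\le k$. Subtracting the zero vector $h+\|h\|v$ of Equation (2) gives

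$$
\psi(v)=\big\langle q,\ (g_k-h)+(\|g_k\|-\|h\|)v\big\rangle
\le2\|g_k-h\|
\le2\|h-g_j\|+2L\sum_{\ell=j}^{k-1}\eta_\ell R_\ell, \tag{11}
$$

because $\nabla F$ is $L$-Lipschitz and step $\ell$ has length $\eta_\ell R_\ell$.

The momentum $\widehat{\mathbf m}_k$ is the convex combination of the directions $v_G^j$ with weights $\omega_{k,j}\pi_G^j$. By Lemma 1, the adversarial ones have total weight at most $r_*$. Averaging Equations (10) and (11), and using the definitions of $\sigma_j$ and $A_k$, yields

$$
\psi(\widehat{\mathbf m}_k)\le r_*(1+\gamma_k)\|g_k\|+2\sigma+2LA_k .
$$

Since $\gamma_k(1-r_*)-r_*\ge\kappa$, it follows that $\langle g_k,D_k\widehat{\mathbf m}_k\rangle\le\nu_k(-\kappa\|g_k\|+2\sigma+2LA_k)$. The smoothness bound $F(x+u)\le F(x)+\langle\nabla F(x),u\rangle+\frac L2\|u\|^2$ now gives

$$
\kappa\,\eta_k\nu_k\|g_k\|\le F(x_{k-1})-F(x_k)+2\sigma\eta_k\nu_k+2L\eta_k\nu_kA_k+\frac L2\eta_k^2R_k^2 .
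$$

Sum over $k$, use $F(x_T)\ge F_{\inf}$ and divide by $\kappa S_T$. □

**Recovering the original theorem.** Proposition 5 of Anonymous (2027) bounds $\min_k\|g_k\|$ under the same hypotheses and with the same optimization term. Its error term is

$$
\frac{2(1+\gamma_*)(1-r_*)}{\kappa}\,\sigma=\frac{2(1+\kappa)}{\kappa}\,\sigma=\frac{2\sigma}{\kappa}+2\sigma,
$$

so it follows from Equation (9). Appendix A derives the accompanying local-error and learning-rate bounds, including the $O(T^{-1/2})$ rate.

**Comparison with the original proof.** The original proof projects the benign aggregate at update $j$ onto the ray through $-g_j$. It carries the projection and the residual separately through a three-term decomposition of the momentum. It then bounds both the lost signal and the residual by $2\sigma/\|g_j\|$. This charges the local error twice, which accounts for the extra $2\sigma$. It also requires replacing each $\|g_j\|$ by the minimum over the run, which leads to the case distinction and confines the conclusion to that minimum. Equation (11) charges the local error once and does not divide by a gradient norm.

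### 4.3 Sharpness of the error term

Normalization lets a short gradient cancel a long one, a known obstacle for normalized SGD (Cutkosky & Mehta, 2020; Yang et al., 2023). The next example realizes this effect under HGDA's scores and server Adam.

**Proposition 2** (Optimality of the constant)**.** *For every $c<2$, Proposition 1 becomes false if $2\sigma/\kappa$ is replaced by $c\sigma/\kappa$, even as a bound on $\min_k\|g_k\|$.*

*Proof.* Write $x=(y,z)\in\mathbb R^2$ and fix $\delta\in(0,1)$. Take no Byzantine clients and three equally weighted benign clients with

$$
F_1=\sin y-\delta\arctan z,\qquad
F_2=-\delta\sin y-\delta^2\arctan z,\qquad
F_3=3\sin y-F_1-F_2 .
$$

Then $F=\sin y$. In every round, each client takes one exact, unclipped gradient step. The server's trusted loss is $-\arctan z$, so both references always equal $(0,1)$. Start from $x_0=(0,0)$.

At a point $(0,z)$, put $w=\delta/(1+z^2)\in(0,\delta]$. The effective gradients are

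$$
h_1=(1,-w),\qquad h_2=\delta\,(-1,-w),\qquad h_3=\big(2+\delta,\ (1+\delta)w\big).
$$

Clients 1 and 2 submit the directions $(\mp1,w)/\sqrt{1+w^2}$ and record the same positive cosines. Client 3 records negative cosines. As long as all iterates have had $y=0$, clients 1 and 2 therefore receive weight $1/2$ each, and every aggregate has first coordinate zero. Because $D_k$ is diagonal, induction shows that $y=0$ throughout.

Hence $g_k=(1,0)$ and $\gamma_k=1$ for all $k$. Taking $\gamma_*=1$ gives $\kappa=1$, since $r_*=0$. Moreover,

$$
\sigma_k=\tfrac12\big(w+\|(1+\delta,\delta w)\|\big)\le\tfrac12(1+\delta)^2 .
$$

With $\eta_k=T^{-1/2}$, the optimization term tends to zero as $T\to\infty$ (Appendix A.2). A bound with constant $c$ would thus imply $1\le c(1+\delta)^2/2$. Letting $\delta\to0$ gives $c\ge2$. □

## 5 LIMITATIONS

Like the original theorem, Proposition 1 is conditional on a positive margin along the run. It does not show that the scores enforce this margin against a given attacker. Proposition 2 establishes sharpness at $\kappa=1$, and we do not claim that the error term is optimal for each smaller $\kappa$. Our proof also bypasses Proposition 4 of Anonymous (2027) without reproving it. That intermediate inequality retains cancellation among benign errors, which neither stationarity theorem uses.

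## 6 CONCLUSION

Adam's momentum in HGDA is a convex combination of unit directions, and the first-order change in the objective is linear in that combination once the current scaling is fixed. Bounding each direction against the current gradient and averaging therefore proves the stationarity theorem directly. The resulting bound controls a weighted mean of the gradient norms and has a smaller error term with an optimal numerical constant.

## AI USE STATEMENT

An AI system developed the argument and wrote this paper. The proofs have not been checked by a proof assistant.

## A EXPLICIT FORMS OF THE BOUND

The two calculations below follow Anonymous (2027). Neither is used in the proof of Proposition 1.

### A.1 Local-training error

Consider a benign trajectory $y_0=x$, $y_{\ell+1}=y_\ell-\alpha_\ell u_\ell$, with $\alpha_\ell\ge0$, $\Gamma=\sum_\ell\alpha_\ell>0$ and applied gradients satisfying $\|u_\ell\|\le C$. If $\nabla F_i$ is $L_i$-Lipschitz along the trajectory, the triangle inequality gives

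$$
\|u_\ell-\nabla F(x)\|\le\|\nabla F_i(x)-\nabla F(x)\|+\|u_\ell-\nabla F_i(y_\ell)\|+L_iC\sum_{r<\ell}\alpha_r .
$$

The effective gradient $h$ is the mean of the $u_\ell$ with weights $\alpha_\ell/\Gamma$. Therefore

$$
\|h-\nabla F(x)\|\le\|\nabla F_i(x)-\nabla F(x)\|+\sum_\ell\frac{\alpha_\ell}{\Gamma}\|u_\ell-\nabla F_i(y_\ell)\|+\frac{L_iC}{2\Gamma}\Big(\Gamma^2-\sum_\ell\alpha_\ell^2\Big). \tag{12}
$$

The three terms represent heterogeneity, gradient and clipping error, and local drift. Averaging the right-hand side with the weights in Equation (3) and maximizing over $k$ gives an admissible $\sigma$.

### A.2 Dependence on the learning rate

Let $\nu_{\min},\nu_{\max},R_{\max}$ be any constants with $0<\nu_{\min}\le\nu_k\le\nu_{\max}$ and $R_k\le R_{\max}$. Since $\|U_j\|\le1$, the diagonal of $D_k$ lies in $[1/(1+\varepsilon),1/\varepsilon]$. One may thus always take $\nu_{\min}=1/(1+\varepsilon)$ and $\nu_{\max}=R_{\max}=1/\varepsilon$.

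For $\ell<k$, we have $\sum_{j\le\ell}\omega_{k,j}=\beta_1^{k-\ell}(1-\beta_1^\ell)/(1-\beta_1^k)\le\beta_1^{k-\ell}$. Exchanging the sums in $A_k$ and applying Cauchy–Schwarz for each lag $s$ gives

$$
\mathcal M_T\le\nu_{\max}R_{\max}\sum_{s=1}^{T-1}\beta_1^s\sum_{k=s+1}^T\eta_k\eta_{k-s}
\le\frac{\nu_{\max}R_{\max}\beta_1}{1-\beta_1}\sum_{k=1}^T\eta_k^2 .
$$

Put $C_{\mathrm{Adam}}=2\nu_{\max}R_{\max}\beta_1/(1-\beta_1)+R_{\max}^2/2$. Bounding $\mathcal V_T$ and $S_T$ term by term shows that the optimization term in Equation (9) is at most

$$
\frac{F(x_0)-F_{\inf}+LC_{\mathrm{Adam}}\sum_k\eta_k^2}{\kappa\,\nu_{\min}\sum_k\eta_k}. \tag{13}
$$

This covers constant and decreasing schedules. In particular, $\eta_k=\eta_0/\sqrt T$ gives

$$
\frac1{S_T}\sum_{k=1}^T\eta_k\nu_k\|g_k\|\le
\frac{(F(x_0)-F_{\inf})/\eta_0+LC_{\mathrm{Adam}}\eta_0}{\kappa\,\nu_{\min}\sqrt T}+\frac{2\sigma}{\kappa}, \tag{14}
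$$

whose first term is $O(T^{-1/2})$ whenever $\kappa$ stays bounded away from zero.
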